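\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\fat}{\mathsf{fat}}
\newcommand{\pfat}{\mathsf{pfat}}
\newcommand{\rdim}{\mathsf{rdim}}
\newcommand{\miss}{\mathsf{miss}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\sma}{\#\mathsf{MA}}
\newcommand{\smc}{\#\mathsf{MC}}
\newcommand{\scm}{\#\mathsf{CorM}}
\newcommand{\scl}{\#\mathsf{Comp}_\ell}
\newcommand{\mae}{\textsf{MA-error}}
\newcommand{\mce}{\textsf{MC-error}}
\newcommand{\pt}{\,\diamondsuit\,}

\title{Learning with Two Hypothesis Classes\\ at the Exact Scale and the Optimal Rate}
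\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the learning tasks of Hu and Peale (2023), labels come from a source class $S$ and the learned model is judged by a second class $B$. For real-valued classes, the known bounds determine neither the best achievable error nor the number of samples needed to approach it. We determine the first exactly, and the second up to logarithmic factors in the worst case.

For realizable multiaccuracy and multicalibration, the infimum of the achievable errors is the supremum of $\eta_1\eta_2$ over all margins at which $S$ and $B$ fat-shatter arbitrarily large common sets. If the corresponding dimension at scale $\alpha$ is $d$, then error $\alpha+\beta$ takes $\tO(d/\beta^2)$ samples for multiaccuracy and $\tO(d/\beta^2+1/\beta^3)$ for multicalibration. These exponents are optimal; the previous exponent was six. When $S$ is convex and symmetric, we determine the sample complexity of multiaccuracy for each individual pair $(S,B)$, up to logarithmic factors and a constant factor in the error. We also characterize comparative learning, at the exact scale, for every bounded loss over a finite label set, and answer Hu and Peale's question on correlation maximization.

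Uniform convergence fails in all these tasks. We replace it with a theorem on learning set-valued covers from unlabeled data. Finally, we show that noiseless real labels behave differently, by refuting the conjecture of Attias et al.\ (2023) that the scaled DS dimension characterizes realizable regression.
\end{abstract}

\section{Introduction}

A hypothesis class can enter a learning problem as an assumption about the labels, or as the standard by which the output is judged. Hu and Peale \cite{HP} studied what happens when different classes take these roles: a \emph{source class} $S$ and a \emph{benchmark} or \emph{distinguisher class} $B$. For binary classification they proved that learning is possible exactly when the sets shattered by both classes have bounded size. Thus two classes that are each unlearnable can form a learnable pair.

The tasks that motivated their theory are real-valued, and there much less is known. For multiaccuracy and multicalibration, their upper and lower bounds use a dimension at two very different scales. For correlation maximization and regression, they give upper bounds but no characterization. In this work we identify, for each of these tasks, which errors are achievable and at what cost.

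\subsection{Sample Complexity of Multiaccuracy and Multicalibration}

Suppose that $\E[y|x]=s(x)$ for an unknown $s\in S$, and that the distribution of $x$ is unknown. Multiaccuracy asks for a model $f$ with
\[
\sup_{b\in B}|\E[(f(x)-y)b(x)]|\le\eps .
\]
Multicalibration requires the same after summing the absolute correlations over the level sets of $f$. Let $\fat_{\eta_1,\eta_2}(S,B)$ be the largest size of a set that $S$ shatters with margin $\eta_1$ and $B$ shatters with margin $\eta_2$, and let $\fat_\eta=\fat_{\eta,\eta}$. Hu and Peale place both sample complexities between
\[
\Omega\big(\fat_{\sqrt{3\eps}}(S,B)\big)-1\qquad\text{and}\qquad \tO\big((\fat_{\eps/7}(S,B)+1)/\eps^6\big).
\]
The first dimension can be zero while the second is infinite.

The difficulty is that empirical errors need not converge uniformly over $B$, and the worst distinguisher depends on the learned model. Hu and Peale handle this by repeatedly searching for a violated constraint and correcting it, which loses both scale and samples.

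We instead learn all the constraints at once, before looking at any label. From unlabeled data we build a short list of \emph{guides}. A guide assigns to each $x$ a rectangle of small area. For every pair $(s,b)$, some guide on the list has $(s(x),b(x))$ in its rectangle for most $x$. Each guide yields a test that dominates all the distinguishers it covers, up to a quarter of the area. It then suffices to pass finitely many tests.

\subsection{Our Contributions}

We omit the confidence parameter in this summary.

\paragraph{The Exact Scale and the Optimal Rate.}
The \emph{product fat-shattering dimension} $\pfat_\alpha(S,B)$ is the largest size of a set shattered by both classes with margins whose product is at least $\alpha$ at every point. Table~\ref{tab} lists our bounds in terms of it (Theorem~\ref{thm:ma}). They imply that multiaccuracy and multicalibration have finite sample complexity for every error above
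\begin{equation}\label{eq:star}
\eps^*(S,B):=\sup\{\eta_1\eta_2:\fat_{\eta_1,\eta_2}(S,B)=\infty\}\qquad(\sup\emptyset:=0),
\end{equation}
and infinite sample complexity for every error below it. This settles the finiteness question of \cite[Section 1.3]{HP} for all $\eps\ne\eps^*$. We make no claim at $\eps=\eps^*$. Note that exchanging $S$ and $B$ leaves the threshold unchanged.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & \cite{HP}, error $\eps$ & This work, error $\alpha+\beta$\\
\midrule
Multiaccuracy & $\fat_{\eps/7}/\eps^6$ & $\pfat_\alpha/\beta^2$\\
Multicalibration & $\fat_{\eps/7}/\eps^6$ & $\pfat_\alpha/\beta^2+1/\beta^3$\\
Correlation maximization (total classes) & $\fat_{\eps/5}/\eps^4$ & $\pfat_\alpha/\beta^2$\\
\bottomrule
\end{tabular}
\caption{Upper bounds up to logarithms, for nonzero dimensions. Always $\pfat_\alpha\le\fat_\alpha$.}\label{tab}
\end{table}

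\paragraph{A Formula for Every Convex Symmetric Source.}
For convex symmetric $S$ and arbitrary $B$, the sample complexity of multiaccuracy is
$\sup_{\eta>0}\fat_{\eta,\eps/\eta}(S,B)/\eta^2$,
up to logarithmic factors, a constant factor in $\eps$, and an additive $1/\eps^2$ (Theorem~\ref{thm:convex}).

\paragraph{General Losses.}
For any bounded loss over a finite label set, a \emph{regret dimension} $d$ at scale $\alpha$ characterizes comparative learning. Excess loss $\alpha+\beta$ takes $\tO(d/\beta^2)$ samples, and excess loss $\alpha-\beta$ requires $\Omega(\beta^2d)-O(1)$ (Theorem~\ref{thm:loss}). The loss need not be convex or continuous. As a consequence, Open Question 4.1 of \cite{HP} has a positive answer (Corollary~\ref{cor:cm}).

\paragraph{Learning Covers.}
All our upper bounds come from Theorem~\ref{thm:cover}. It constructs $\exp(\tO(d))$ guides that cover every hypothesis \emph{simultaneously}, up to probability mass $\beta$, from $\tO(d/\beta)$ unlabeled points.

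\paragraph{Noiseless Real Labels.}
Our characterizations say that product structures are the only obstacle to learning. This is false when a real label is observed exactly, even if products are relaxed to pseudo-cubes. Theorem~\ref{thm:ds} gives an unlearnable class whose scaled DS dimension is finite at every scale, refuting a conjecture of \cite{AHKKV}.

\subsection{Related Work}

Multicalibration and multiaccuracy originate in \cite{HKRR,KGZ}. Hu, Peale and Reingold \cite{HPR} treat realizable multiaccuracy when the distribution of $x$ is known. For finitely many groups and no source assumption, Collina et al.\ \cite{CLNR} show that the multicalibration exponent is three. Noarov and Roth \cite{NR} attain it with deterministic models. Our Lemma~\ref{lm:tests} is a weighted version of their theorem on finite families of tests, and its proof follows theirs.

For a single class, results at the exact scale go back to Bartlett and Long \cite{BL}. Aiyer et al.\ \cite{AMMSW} found the optimal scale for uniform convergence. Alon et al.\ \cite{AHMW} combined it with the optimal rate, and also gave approximate covers of partial binary classes on a known finite domain. Those bounds depend on the dimension of one class, which in our setting may be infinite.

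Hopkins et al.\ \cite{HKLM} use unlabeled data to build \emph{non-uniform} covers, which succeed for each fixed hypothesis. We need uniform ones because the distinguisher is chosen after the model. Our weak learner adapts the halving argument of \cite{AHHM}, counting shattered sets together with their witnesses as in \cite{ABCH}. Products of conflicting sets also appear in \cite{HMPSW}, and game values of label sets in \cite{dice}. We further use the minimax proof of the hard-core lemma \cite{Imp} and a multiplicative-weights encoding as in \cite{HR}.

\subsection{Paper Organization}

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:cover} proves the covering theorem. Sections~\ref{sec:ma}, \ref{sec:convex} and \ref{sec:loss} apply it to multiaccuracy and multicalibration, to convex sources, and to general losses. The appendices contain the lemma on finite tests and the counterexample.

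\section{Preliminaries}\label{sec:pre}

As in \cite{HP}, distributions are discrete, and learners may be randomized and inefficient. Classes are nonempty. We write $\clip(u)=\max\{-1,\min\{1,u\}\}$. The notation $\tO$ hides a constant and a fixed power of the logarithm of the parameters involved, where $\delta$ counts through $\ln(1/\delta)$.

\subsection{Shattering}

A partial class $H\subseteq([-1,1]\cup\{*\})^X$ \emph{shatters} a finite set $X'$ \emph{with margin} $\eta:X'\to[0,\infty)$ if there is $r:X'\to\mathbb R$ with the following property. For each $\xi\in\{-1,1\}^{X'}$, some $h\in H$ satisfies $h(x)\ne *$ and $\xi(x)(h(x)-r(x))>\eta(x)$ for all $x\in X'$. Constant margins give $\fat_{\eta_1,\eta_2}$.

\begin{definition}
For $\alpha\ge0$, $\pfat_\alpha(S,B)$ is the supremum of $|X'|$ over sets that $S$ shatters with a margin $\eta_1$ and $B$ shatters with a margin $\eta_2$, where $\eta_1(x)\eta_2(x)\ge\alpha$ for all $x\in X'$.
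\end{definition}

Margins are less than one, so $\fat_{\sqrt\alpha}\le\pfat_\alpha\le\fat_\alpha$. For binary classes and $\alpha<1$, $\pfat_\alpha$ is the mutual VC dimension.

\subsection{Learning Tasks}

The following tasks are from \cite{HP}. The learner receives i.i.d.\ points from an unknown distribution $\mu$ on $X\times[-1,1]$, with $\E[y|x]=s(x)\ne*$ almost surely for some $s\in S$. Put $u\pt v=uv$ for $v\in[-1,1]$ and $u\pt *=-|u|$. For $f:X\to[-1,1]$, define
\begin{equation}\label{eq:err}
\mce(f)=\sup_{b\in B}\ \sup_{\chi:[-1,1]\to\{-1,1\}}\E\big[\big((f(x)-y)\chi(f(x))\big)\pt b(x)\big].
\end{equation}
Restricting to constant $\chi$ defines $\mae(f)$. We write $\smc(S,B,\eps,\delta)$ and $\sma(S,B,\eps,\delta)$ for the least sample size with which some learner achieves error at most $\eps$ with probability at least $1-\delta$, for every such $\mu$. Clearly $\sma\le\smc$. Correlation maximization asks for $f:X\to\{-1,1\}$ with $\E[yf(x)]\ge\sup_{b\in B}\E[y\pt b(x)]-\eps$. Its sample complexity is $\scm$.

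\subsection{Passing Finitely Many Tests}

The next lemma is proved in Appendix~\ref{app:tests}.

\begin{lemma}\label{lm:tests}
Let $\Lambda\subseteq[-1,1]$ be a grid of spacing $\gamma$ containing $\pm1$, and let $\delta\in(0,1/2)$. Consider finitely many tests $w:X\times\Lambda\to[-1,1]$ with costs $c_w$ satisfying $\sum_we^{-c_w}\le\delta$. There is a learner that takes $2n$ points from any distribution on $X\times[-1,1]$ and outputs $f:X\to\Lambda$ such that, with probability at least $1-5\delta$, every test satisfies
\[
\E[(f(x)-y)w(x,f(x))]\le7\gamma+35\sqrt{c_w\ln(2n/\delta)/n}.
\]
\end{lemma}

\section{Learning Covers from Unlabeled Data}\label{sec:cover}

Let $\Theta$ be a set of $K\ge2$ \emph{states}. Fix $k\ge2$ and a family of subsets of $\Theta$, called \emph{conflicts}, each of size between $2$ and $k$. A subset of $\Theta$ is \emph{safe} if it contains no conflict. In our applications a state is a rounded value of $(s(x),b(x))$.

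\begin{definition}
A \emph{cube} of $H\subseteq\Theta^X$ is a finite set $X'\subseteq X$ together with conflicts $(T_x)_{x\in X'}$ such that $\prod_{x\in X'}T_x\subseteq H|_{X'}$. Its size is $|X'|$. A \emph{guide} is a map $g$ from $X$ to safe sets. It \emph{misses} $h$ at $x$ if $h(x)\notin g(x)$. We write $\miss_\mu(g,h)=\Pr_{x\sim\mu}[h(x)\notin g(x)]$.
\end{definition}

\begin{theorem}\label{thm:cover}
Suppose every cube of $H$ has size at most $d$, where $d\ge1$, and let $\beta,\delta\in(0,1/2)$. There is an algorithm that takes
$m=\tO\big((k^5d+k\ln(1/\delta))/\beta\big)$
i.i.d.\ points from an unknown distribution $\mu$ on $X$ and outputs a list $\cG$ of guides with $\ln|\cG|=\tO(k^4d)$. With probability at least $1-\delta$,
\[
\text{for every $h\in H$ there is $g\in\cG$ with }\miss_\mu(g,h)\le\beta .
\]
Both bounds depend polylogarithmically on $K$.
\end{theorem}

Call $(h,\nu)$ a \emph{target} if $h\in H$ and $\nu$ is a distribution on $X$ with $\nu\le2\mu/\beta$ pointwise. The main step is a weak guarantee for all targets at once.

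\begin{lemma}\label{lm:weak}
From a sample $Z$ of the size in Theorem~\ref{thm:cover}, one can construct a list $\cG(Z)$ of guides with $\ln|\cG(Z)|=\tO(k^3d)$ such that, with probability at least $1-\delta$, every target $(h,\nu)$ has a guide $g\in\cG(Z)$ with $\miss_\nu(g,h)\le1/(2k)$.
\end{lemma}

We derive the theorem from this lemma before proving the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $R=\lceil6k\ln(2/\beta)\rceil$. The \emph{vote} of guides $g_1,\dots,g_R$ maps $x$ to the set of states omitted by fewer than $R/k$ of the sets $g_r(x)$. Any $k$ such states lie in a common $g_r(x)$, so the vote is a guide. Output the votes of all $R$-tuples from $\cG(Z)$.

Assume the conclusion of Lemma~\ref{lm:weak} and fix $h$. The allowed distributions $\nu$ form a convex set and $\cG(Z)$ is finite. By the minimax theorem, some distribution $\pi$ on $\cG(Z)$ has $\E_{g\sim\pi}\miss_\nu(g,h)\le1/(2k)$ for all allowed $\nu$. Let $D$ be the set of $x$ at which $g\sim\pi$ misses $h$ with probability more than $1/(2k)$. Then $\mu(D)<\beta/2$, since otherwise $\mu(\cdot|D)$ would be allowed.

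Draw $g_1,\dots,g_R$ independently from $\pi$. By the Chernoff bound, their vote misses $h$ at a given $x\notin D$ with probability at most $e^{-R/(6k)}\le\beta/2$. So some vote has $\miss_\mu\le\beta$.
\end{proof}

\subsection{Weak Guides}

\begin{claim}\label{cl:halve}
Given $x_1,\dots,x_t\in X$, one can choose safe sets $U_1,\dots,U_t$, with $U_i$ depending only on these points and on states $\theta_1,\dots,\theta_{i-1}$, such that the following holds. If some $h\in H$ has $h(x_i)=\theta_i$ for all $i$, then $\theta_i\notin U_i$ for at most $kd\ln(1+tK^k)$ indices $i$.
\end{claim}

\begin{proof}
Let $V_i$ consist of the vectors $(h(x_i),\dots,h(x_t))$ for those $h\in H$ that agree with $\theta_1,\dots,\theta_{i-1}$. Let $V_{i,\theta}$ consist of the vectors in $V_i$ that start with $\theta$, with that entry deleted. Regard these as classes on sets of positions. Let $c(V)$ be the number of cubes of $V$, including the empty cube when $V\neq\emptyset$. Conflicts have at least two elements, so a cube cannot use two positions holding the same point. Hence $c(V_1)\le(1+tK^k)^d$. Define
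\[
U_i=\{\theta:c(V_{i,\theta})>(1-1/k)c(V_i)\}.
\]

To see that $U_i$ is safe, take a conflict $T$. Let $u$ count the cubes that belong to $V_{i,\theta}$ for some $\theta\in T$, and let $v$ count those that belong to all of them. The former are cubes of $V_i$. Each of the latter gives another cube of $V_i$ by adding position $i$ with conflict $T$. Therefore
\[
\sum_{\theta\in T}c(V_{i,\theta})\le(|T|-1)u+v\le(|T|-1)c(V_i),
\]
and some $\theta\in T$ lies outside $U_i$.

For states given by some $h\in H$, the sequence $c(V_i)$ is nonincreasing and ends at $c(V_{t+1})=1$. It shrinks by a factor $1-1/k$ whenever $\theta_i\notin U_i$. The bound follows.
\end{proof}

Set $\gamma=1/(8k)$ and choose $t=O(k^3d\ln(kdK))$ so that $kd\ln(1+tK^k)/t\le\gamma/16$. For $z=((x_j,\theta_j))_{j\le t}$ and $i\le t$, let $g_{z,i}(x)$ be the set $U_i$ computed after replacing $x_i$ by $x$. For a sequence of points $Z$, let $\cG(Z)$ consist of the guide $g\equiv\emptyset$ and all $g_{z,i}$ in which the points of $z$ are entries of $Z$. Repetitions and arbitrary states are allowed. If $|Z|\le2m$, there are at most $N:=(4mK)^t$ such descriptions.

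\begin{claim}\label{cl:fit}
For every sequence $W$ and every $h\in H$, some $g\in\cG(W)$ misses $h$ on at most $\gamma|W|/16$ entries of $W$.
\end{claim}

\begin{proof}
We may assume $W$ is nonempty. Draw $x_1,\dots,x_t$ independently and uniformly from $W$, label them by $h$, and draw $i$ uniformly. The guide $g_{z,i}$ does not depend on $(x_i,\theta_i)$. So its expected fraction of misses on $W$ equals $\Pr[\theta_i\notin U_i]\le\gamma/16$.
\end{proof}

\subsection{A Union Bound over All Targets}

There can be infinitely many targets. The next claim shows that, as far as a finite list of guides can tell, there are few.

\begin{claim}\label{cl:types}
Let $\cG^*$ be a set of at most $N$ guides. One can assign to each target $(h,\nu)$ a \emph{type} $\tau\subseteq\cG^*$ such that
\[
\{g\in\cG^*:\miss_\nu(g,h)\le\gamma\}\subseteq\tau\subseteq\{g\in\cG^*:\miss_\nu(g,h)\le4\gamma\},
\]
and at most $(N+1)^{Q}$ types occur, where $Q=4\ln(2K/\beta)/\gamma$.
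\end{claim}

\begin{proof}
On $X\times\Theta$, let $P(x,\theta)=\nu(x)\one(\theta=h(x))$ and $E_g=\{(x,\theta):\theta\notin g(x)\}$. Then $P(E_g)=\miss_\nu(g,h)$. Start with the measure $w(x,\theta)=\mu(x)/K$ and apply the following updates for as long as some $g\in\cG^*$ allows one:
\begin{itemize}
\item if $P(E_g)\le\gamma$ and $w(E_g)>2\gamma$, halve $w$ on $E_g$;
\item if $P(E_g)>4\gamma$ and $w(E_g)\le2\gamma$, double $w$ on $E_g$.
\end{itemize}
The potential $\sum(P\ln(P/w)-P+w)$ is nonnegative and starts at no more than $\ln(2K/\beta)$. The first update changes it by $P(E_g)\ln2-w(E_g)/2$, and the second by $w(E_g)-P(E_g)\ln2$. Both changes are below $-\gamma/4$, so there are at most $Q$ updates.

At the end, $\tau=\{g:w(E_g)\le2\gamma\}$ satisfies the two inclusions. The direction of each update can be read from $w(E_g)$, so the sequence of guides used determines $\tau$.
\end{proof}

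\begin{proof}[Proof of Lemma~\ref{lm:weak}]
Put $M=\lfloor\beta m/4\rfloor$. We can choose $m$ of the stated order so that $M\ge C\gamma^{-1}(Q\ln N+\ln(1/\delta))$ for a large constant $C$. In particular $M\ge2t$.

Say that $Z$ is \emph{bad} for a target $(h,\nu)$ if every $g\in\cG(Z)$ has $\miss_\nu(g,h)>4\gamma=1/(2k)$. Say that a sequence $Z'$ \emph{witnesses} the target if it has a subsequence $W$ of length $M$ such that
\begin{equation}\label{eq:witness}
\text{every $g\in\cG(W)$ with $\miss_\nu(g,h)>\gamma$ misses $h$ on at least $\gamma M/4$ entries of $W$.}
\end{equation}

We first show that $Z'\sim\mu^m$ witnesses any fixed target with probability at least $1/2$. Keep each entry $x$ with probability $\beta\nu(x)/(2\mu(x))$. The kept entries are i.i.d.\ from $\nu$, and there are at least $M$ of them except with probability $e^{-\beta m/16}$. Let $W$ be the first $M$. Each description of a guide in $\cG(W)$ uses at most $t$ positions, and the other entries, at least $M/2$ in number, are independent of the guide. By the Chernoff and union bounds, \eqref{eq:witness} fails with probability at most $Ne^{-\gamma M/16}$. The two failure probabilities sum to at most $1/2$. Hence, for independent $Z,Z'\sim\mu^m$,
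\begin{equation}\label{eq:sym}
\Pr[Z\text{ is bad for some target}]\le2\Pr[\text{for some target, $Z$ is bad and $Z'$ witnesses it}].
\end{equation}

Now fix the $2m$ points, and swap the $i$-th entries of $Z$ and $Z'$ with probability $1/2$, independently for each $i$. Assign types using the guides built from all $2m$ points. These types do not depend on the swaps.

Fix a type $\tau$. If no pattern of swaps makes $Z'$ witness a target of type $\tau$, this type contributes nothing to \eqref{eq:sym}. Otherwise fix one such pattern, one such target $(h_0,\nu_0)$, and its subsequence $W$. Under the random swaps, each entry of $W$ lands in $Z$ independently with probability $1/2$. Let $W'$ be the part that does. By Claim~\ref{cl:fit}, some $g\in\cG(W')\subseteq\cG(W)\cap\cG(Z)$ misses $h_0$ on at most $\gamma M/16$ entries of $W'$.

Suppose $Z$ is bad for \emph{any} target of type $\tau$. Then $g\notin\tau$, so $\miss_{\nu_0}(g,h_0)>\gamma$. By \eqref{eq:witness}, $g$ misses $h_0$ on at least $\gamma M/4$ entries of $W$, yet at most $\gamma M/16$ of them landed in $Z$. For each fixed $g\in\cG(W)$, this has probability at most $e^{-\gamma M/64}$. Summing over guides and types bounds \eqref{eq:sym} by $2(N+1)^QNe^{-\gamma M/64}\le\delta$.
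\end{proof}

\section{Sample Complexity of Multiaccuracy and Multicalibration}\label{sec:ma}

\begin{theorem}\label{thm:ma}
Let $S,B\subseteq([-1,1]\cup\{*\})^X$, let $\alpha\ge0$ and $\beta,\delta\in(0,1/2)$, and put $d=\pfat_\alpha(S,B)$. Then
\begin{align*}
\sma(S,B,\alpha+\beta,\delta)&\le\tO\Big(\frac{d+\ln(1/\delta)}{\beta^2}\Big),\\
\smc(S,B,\alpha+\beta,\delta)&\le\tO\Big(\frac{d+\ln(1/\delta)}{\beta^2}+\frac1{\beta^3}\Big).
\end{align*}
If $\beta\le\alpha$, then
\[
\smc(S,B,\alpha-\beta,\delta)\ge\sma(S,B,\alpha-\beta,\delta)\ge\frac{\beta^2d}{2\alpha^2}-1 .
\]
\end{theorem}

The upper bounds are optimal up to logarithms already at $\alpha=0$. For $S=B=[-1,1]^X$ with $|X|=d$, Theorem~\ref{thm:convex} below gives a lower bound of $\Omega(d/\beta^2)$ for small $\beta$. For unrestricted $S$, multicalibration can require $\widetilde\Omega(\beta^{-3})$ samples with $|B|$ polynomial in $1/\beta$ \cite{CLNR}, and then $d=O(\ln(1/\beta))$.

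\begin{corollary}
Let $\delta\in(0,1/2)$ and define $\eps^*$ by \eqref{eq:star}. Both $\sma(S,B,\eps,\delta)$ and $\smc(S,B,\eps,\delta)$ are finite when $\eps>\eps^*$ and infinite when $\eps<\eps^*$.
\end{corollary}

\begin{proof}
For $\alpha<\eps^*$ we have $\pfat_\alpha=\infty$ by definition. Conversely, suppose $\pfat_\alpha=\infty$, and round all margins down to multiples of some $\rho>0$. By the pigeonhole principle, $\fat_{\eta_1,\eta_2}=\infty$ for one pair with $\eta_1\eta_2\ge\alpha-2\rho$. Letting $\rho\to0$ gives $\alpha\le\eps^*$. Now apply Theorem~\ref{thm:ma} with $\alpha$ strictly between $\eps$ and $\eps^*$.
\end{proof}

\subsection{Upper Bound}

The product of the margins enters through the following pointwise form of Gr\"uss's covariance inequality.

\begin{claim}\label{cl:box}
Suppose $e_1>0$, $|u-c_1|\le e_1$ and $|v-c_2|\le e_2$. For all $q\in\mathbb R$ and $\sigma\in\{-1,1\}$,
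\[
(q-u)\sigma v\le e_1e_2+(q-u)\Big(\sigma c_2+e_2\,\clip\Big(\frac{q-c_1}{e_1}\Big)\Big).
\]
\end{claim}

\begin{proof}
We have $(q-u)\sigma(v-c_2)\le e_2|q-u|$. After normalizing to $c_1=0$ and $e_1=1$, it suffices to show $|q-u|\le1+(q-u)\clip(q)$. If $|q|\ge1$, then $(q-u)\clip(q)=|q-u|$. If $|q|<1$, then $|q-u|\le1-qu\le1+(q-u)q$.
\end{proof}

Given $\gamma$ with $2/\gamma$ an integer, partition $[-1,1]$ into intervals of length $\gamma$, called \emph{cells}, and let $\Lambda$ be their endpoints. A state is an ordered pair of cells or the symbol $*$. Let $h_{s,b}(x)$ be the pair of cells containing $s(x)$ and $b(x)$, or $*$ if either is undefined. Put $H=\{h_{s,b}:s\in S,b\in B\}$.

For a set $U$ of states, its \emph{box} $[c_1-e_1,c_1+e_1]\times[c_2-e_2,c_2+e_2]$ is the smallest closed rectangle containing the product of each pair of cells in $U$. If $U$ contains no pair, use the box of an arbitrary single pair. We use two facts.
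\begin{enumerate}
\item[(a)] If $U$ contains a pair, then some set of at most four pairs in $U$ has the same box.
\item[(b)] Suppose $\prod_{x\in X'}T_x\subseteq H|_{X'}$, and $T_x$ has half-widths $e_1(x),e_2(x)>\gamma$. Then $S$ and $B$ shatter $X'$ with any margins smaller than $e_1-\gamma$ and $e_2-\gamma$, respectively. To see this, select at each $x$ a state with the lowest or the highest cell in the relevant coordinate.
\end{enumerate}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:ma}]
Take $\gamma=2/\lceil28/\beta\rceil\le\beta/14$. A conflict is a set of at most four pairs whose box has $(e_1-\gamma)_+(e_2-\gamma)_+>\alpha$. A single pair is not a conflict. By (b), every cube has size at most $d$. By (a), every safe set has $(e_1-\gamma)_+(e_2-\gamma)_+\le\alpha$. As $e_1,e_2\le1$, this gives $e_1e_2\le\alpha+2\gamma$.

Apply Theorem~\ref{thm:cover} with $k=4$, dimension bound $d+1$, accuracy $\gamma$ and failure probability $\delta/2$, obtaining a list $\cG$. For $g\in\cG$ and $\chi:\Lambda\to\{-1,1\}$, define the test
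\[
w_{g,\chi}(x,q)=\chi(q)c_2+e_2\,\clip\big((q-c_1)/e_1\big),
\]
using the box of $g(x)$. It is bounded by $|c_2|+e_2\le1$.

Let $s$ be the true source and let $b\in B$. Choose $g\in\cG$ that misses $h_{s,b}$ on mass at most $\gamma$. For every $x$ in the support and every $q\in\Lambda$,
\begin{equation}\label{eq:dom}
\E\big[((q-y)\chi(q))\pt b(x)\,\big|\,x\big]\le\alpha+2\gamma+(q-s(x))w_{g,\chi}(x,q)+4\cdot\one(h_{s,b}(x)\notin g(x)).
\end{equation}
Indeed, if $b(x)=*$, the left side is at most $-|q-s(x)|\le(q-s(x))w_{g,\chi}(x,q)$. If $b(x)\ne*$ and $g$ does not miss, use Claim~\ref{cl:box}. If $g$ misses, the last term suffices.

Run Lemma~\ref{lm:tests} on fresh data, with equal costs and with $\delta/10$ in place of $\delta$. If there are $N_0$ tests, then $\tO(\ln(N_0/\delta)/\gamma^2)$ points bring every test to at most $8\gamma$. Substituting $q=f(x)$ in \eqref{eq:dom} and averaging bounds \eqref{eq:err} by $\alpha+14\gamma$. For multicalibration, $N_0=2^{|\Lambda|}|\cG|$. For multiaccuracy only constant $\chi$ are needed, and $N_0=2|\cG|$.
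\end{proof}

\subsection{Lower Bound}

\begin{claim}\label{cl:l1}
Suppose $B$ shatters $X'$ with margin $\eta_2$, and $x$ is uniform on $X'$. Then every model has $\mae(f)\ge\E[\eta_2(x)|f(x)-s(x)|]$.
\end{claim}

\begin{proof}
Let $b_+,b_-\in B$ realize the sign pattern of $f-s$ and its negation. Then $(f-s)(b_+-b_-)\ge2\eta_2|f-s|$ on $X'$. The expectation of the left side is at most $2\,\mae(f)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:ma}]
Let $X'$ be a set of size $d$ as in the definition of $\pfat_\alpha$; if $d=\infty$, use arbitrarily large finite sets. Let $r$ be the reference function for $S$, and let $s_\xi$ realize the pattern $\xi$. Choose $\xi$ uniformly. Let $x$ be uniform on $X'$, and let $y\in\{-1,1\}$ have mean $s_\xi(x)$.

For a fixed model $f$, put $u=\clip((f-r)/\eta_1)$. Then $|f-s_\xi|\ge\eta_1(1-\xi u)$ on $X'$. This is trivial where $\xi u=1$, and elsewhere it follows from $\xi(f-r)\le\eta_1\xi u$. By Claim~\ref{cl:l1},
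\[
\mae(f)\ge\alpha\Big(1-\frac1d\sum_{x\in X'}\xi(x)u(x)\Big).
\]
By Hoeffding's inequality, $f$ has error at most $\alpha-\beta$ for at most an $\exp(-d\beta^2/(2\alpha^2))$ fraction of the patterns.

The unlabeled sample and the learner's coins are independent of $\xi$. Once they are fixed, a learner with $n$ samples has at most $2^n$ possible outputs. Thus $1/2\le2^n\exp(-d\beta^2/(2\alpha^2))$, which implies the bound.
\end{proof}

\section{Sample Complexity for Convex Source Classes}\label{sec:convex}

Theorem~\ref{thm:ma} treats all pairs of margins with the same product alike. Weighting them gives a bound that is tight for individual pairs of classes. Define
\[
\Phi(\eps)=\sup_{\eta>0}\ \fat_{\eta,\eps/\eta}(S,B)/\eta^2 .
\]

\begin{theorem}\label{thm:convex}
For all $S,B\subseteq[-1,1]^X$ and $\eps,\delta\in(0,1/2)$,
\[
\sma(S,B,55\eps,\delta)\le\tO\big(\Phi(\eps)+\eps^{-2}\ln(1/\delta)\big).
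\]
If $S$ is convex and $S=-S$, then $\sma(S,B,\eps/16,1/3)\ge\Phi(\eps)/50$.
\end{theorem}

\subsection{Upper Bound}

The proof is a chaining argument with a separate stopping level at each point. We refine our knowledge of $b(x)$ until a guide locates $s(x)$ well enough instead.

\begin{proof}
Let $J=\lceil\log_2(1/\eps)\rceil$ and $\gamma=2^{-J}$, and use the states of Section~\ref{sec:ma}. At level $j\in\{1,\dots,J\}$, a conflict is a set of at most four pairs with $e_1-\gamma>\eps2^j$ and $e_2-\gamma>2^{-j}$. By (b), cubes at this level have size at most
\[
D_j:=\fat_{\eps2^j,2^{-j}}(S,B)\le4^j\eps^2\Phi(\eps).
\]
Call a set \emph{narrow} at level $j$ if $e_2\le2^{1-j}$. By (a), a safe set that is not narrow has $e_1\le\eps2^{j+1}$. Use Theorem~\ref{thm:cover} to learn a list $\cG_j$ with accuracy $\beta_j=\eps2^j/(8J)$ and failure probability $\delta/(2J)$. All levels together take $\tO(\Phi(\eps)+\ln(1/\delta)/\eps)$ points.

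Fix guides $g_j\in\cG_j$, a sign $\sigma$ and a point $x$. Let $m_j$ be the center $c_2$ of the box of $g_j(x)$, and let $m_0=0$. Let $j^*$ be the first level at which $g_j(x)$ is not narrow, or $J+1$ if there is none. With $c_1,e_1$ taken from the box of $g_j(x)$, define
\[
\Delta_j(x,q)=\begin{cases}
6\cdot2^{-j}\,\sigma\,\clip\big(2^j(m_j-m_{j-1})/6\big),&j<j^*,\\
4\cdot2^{-j}\,\clip\big((q-c_1)/e_1\big),&j=j^*,\\
0,&j>j^*.
\end{cases}
\]
Then $|\Delta_j|\le6\cdot2^{-j}$, and the function $\Delta_j$ depends only on $\sigma,g_1,\dots,g_j$. We claim that for all $s\in S$, $b\in B$ and $q\in[-1,1]$,
\begin{equation}\label{eq:chain}
(q-s(x))\Big(\sigma b(x)-\sum_j\Delta_j(x,q)\Big)\le8\eps+32\sum_j2^{-j}\one(h_{s,b}(x)\notin g_j(x)).
\end{equation}
As long as $j<j^*$ and none of $g_1,\dots,g_j$ misses at $x$, we have $|b(x)-m_j|\le2^{1-j}$. So no clipping occurs, and $\Delta_1+\dots+\Delta_j=\sigma m_j$. There are three cases.
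\begin{itemize}
\item The first miss is at a level $i\le j^*$. Then $|\sigma b(x)-\sum_j\Delta_j|\le4\cdot2^{-i}+12\cdot2^{-i}$, and \eqref{eq:chain} follows.
\item There is no miss up to level $j^*\le J$. Apply Claim~\ref{cl:box} with $c_2=m_{j^*-1}$ and $e_2=4\cdot2^{-j^*}$. It bounds the left side by $e_1e_2\le8\eps$.
\item There is no miss and $j^*=J+1$. The left side is at most $2\cdot2^{1-J}\le4\eps$.
\end{itemize}
For each $(s,b)$, suitable guides make the expectation of the right side of \eqref{eq:chain} at most $8\eps+32\sum_j2^{-j}\beta_j=12\eps$.

Run Lemma~\ref{lm:tests} on fresh data with all the tests $2^j\Delta_j/6$ and with $\delta/10$ in place of $\delta$. Give the tests at level $j$ the cost $\kappa_j=\ln(20J\delta^{-1}\prod_{i\le j}|\cG_i|)$. The output satisfies
\[
\mae(f)\le12\eps+42\gamma+210\sum_j\sqrt{4^{-j}\kappa_j\ln(20n/\delta)/n}.
\]
Finally, $4^{-j}\kappa_j\le\tO(\sum_{i\le j}4^{-i}D_i+\ln(1/\delta))\le\tO(\eps^2\Phi(\eps)+\ln(1/\delta))$. The last term is therefore at most $\eps$ for $n$ of the stated order.
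\end{proof}

\subsection{Lower Bound}

\begin{proof}
We use Assouad's method. Suppose $S$ and $B$ shatter a set $X'$ of size $D\ge1$ with margins $\eta$ and $\eps/\eta$. Let $s_\xi$ realize $\xi$. The function $v_\xi=(s_\xi-s_{-\xi})/2$ lies in $S$ and has $\xi v_\xi>\eta$ on $X'$. Thus $\max_\xi\langle a,v_\xi\rangle\ge\eta\|a\|_1$ for all $a\in\mathbb R^{X'}$. By separation, the convex hull of these functions on $X'$ contains $[-\eta,\eta]^{X'}$.

Choose $\xi$ uniformly and use a source equal to $\eta\xi/2$ on $X'$, with uniform $x\in X'$ and labels in $\{-1,1\}$. Flipping one coordinate of $\xi$ changes the law of $n$ samples by at most $n\eta^2/D$ in KL divergence. If $n\le D/(50\eta^2)$, Pinsker's inequality bounds the total variation distance by $0.1$. The fraction of points where the sign of $f$ differs from $\xi$ then has mean at least $0.45$, so it exceeds $1/8$ with probability more than $1/3$. In that event Claim~\ref{cl:l1} gives $\mae(f)>(\eps/\eta)(\eta/2)/8=\eps/16$.
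\end{proof}

\section{Comparative Learning with General Losses}\label{sec:loss}

Let $Y$ be a finite set of at least two labels, $A$ any set of actions, and $\ell:A\times Y\to[0,1]$ a loss. For $p$ in the simplex $\Delta(Y)$, write $\ell(a,p)=\E_{y\sim p}\ell(a,y)$. Let $S\subseteq\Delta(Y)^X$ and $B\subseteq A^X$. The label of $x$ is drawn from $s(x)$ for an unknown $s\in S$. The learner must output $f:X\to A$ with
\[
\E\,\ell(f(x),y)\le\inf_{b\in B}\E\,\ell(b(x),y)+\eps .
\]
We denote the sample complexity by $\scl(S,B,\eps,\delta)$. The case $Y=\{-1,1\}$, $A=[-1,1]$ is the comparative regression task of \cite{HP}.

\begin{definition}
A \emph{dilemma} is a finite list of triples $(\nu_j,P_j,A_j)$, where $\nu$ is a probability vector and $P_j\subseteq\Delta(Y)$, $A_j\subseteq A$ are nonempty. Its \emph{value} is
\[
\inf_{a\in A}\sum_j\nu_j\phi_j(a),\qquad\text{where}\quad\phi_j(a)=\inf_{p\in P_j,\ a'\in A_j}\big(\ell(a,p)-\ell(a',p)\big).
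\]
The \emph{regret dimension} $\rdim_\alpha(S,B)$ is the supremum of $|X'|$ over finite sets whose points can be given dilemmas of value more than $\alpha$ with the following property. For every choice of indices $(j_x)_{x\in X'}$, there are $s\in S$ and $b\in B$ with $s(x)\in P_{x,j_x}$ and $b(x)\in A_{x,j_x}$ for all $x\in X'$.
\end{definition}

\begin{theorem}\label{thm:loss}
Let $\alpha\ge0$, $\beta,\delta\in(0,1/2)$ and $d=\rdim_\alpha(S,B)$. Then
\[
\scl(S,B,\alpha+\beta,\delta)\le|Y|^{O(1)}\,\tO\Big(\frac{d+\ln(1/\delta)}{\beta^2}\Big),
\]
and, if $\beta\le\alpha$, then $\scl(S,B,\alpha-\beta,\delta)\ge(\beta^2d/2-1)/\ln|Y|$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Put $\gamma=\beta/10$. Partition $\Delta(Y)$ into cells of $\ell_1$-diameter at most $\gamma$. Partition $A$ into cells on which each $\ell(\cdot,y)$ varies by at most $\gamma$. Pick a representative of every cell, and let $A_0$ be the set of representative actions. A state $\theta$ is a pair of cells, with representatives $(p_\theta,a_\theta)$. We can arrange that $\ln K=O(|Y|\ln(|Y|/\gamma))$. Define $h_{s,b}$ and $H$ as before. Put $r(a,\theta)=\ell(a,p_\theta)-\ell(a_\theta,p_\theta)$. Replacing $(p_\theta,a_\theta)$ by other members of the two cells changes this by at most $2\gamma$.

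A conflict is a set of at most $|Y|+1$ states that supports a distribution $\nu$ with
\begin{equation}\label{eq:conf}
\min_{a\in A_0}\E_{\theta\sim\nu}\,r(a,\theta)>\alpha+3\gamma .
\end{equation}
A single state is not a conflict, since $r(a_\theta,\theta)=0$. The cells of a conflict form a dilemma of value more than $\alpha$. Hence every cube has size at most $d$.

The left side of \eqref{eq:conf} depends only on the mean of $(p_\theta,\ell(a_\theta,p_\theta))$, a vector in an affine space of dimension $|Y|$. By Carath\'eodory's theorem, no distribution on a safe set $U$ satisfies \eqref{eq:conf}. By the minimax theorem, there is a distribution $\pi_U$ on $A_0$ with $\E_{a\sim\pi_U}r(a,\theta)\le\alpha+3\gamma$ for all $\theta\in U$.

Learn $\cG$ with accuracy $\gamma$ and failure probability $\delta/3$. For each $g\in\cG$, generate $\lceil2\ln(3/\delta)/\gamma\rceil$ models by drawing $f(x)\sim\pi_{g(x)}$ independently. Take $b\in B$ whose loss is within $\gamma$ of the infimum, and a guide that misses $h_{s,b}$ on mass at most $\gamma$. A model generated from this guide has expected loss at most that of $b$ plus $\alpha+6\gamma$. By Markov's inequality, its loss exceeds its expectation by at most $\gamma$ with probability at least $\gamma/2$. So, except with probability $\delta/3$, some generated model has excess loss at most $\alpha+8\gamma$.

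Output the generated model with the least empirical loss on fresh data. By Hoeffding's inequality, the stated sample size makes this lose at most another $2\gamma$, except with probability $\delta/3$.

\emph{Lower bound.} Let $x$ be uniform on a set of size $d$ from the definition, or on an arbitrarily large such set if $d=\infty$. Draw the indices $j_x\sim\nu_x$ independently, and use the corresponding source. A fixed model $f$ has excess loss at least $\frac1d\sum_x\phi_{x,j_x}(f(x))$. The summands are independent, lie in $[-1,1]$, and have means above $\alpha$. So $f$ succeeds with probability at most $e^{-\beta^2d/2}$. Given the unlabeled sample and its coins, the learner has at most $|Y|^n$ possible outputs. Thus $1/2\le|Y|^ne^{-\beta^2d/2}$.
\end{proof}

\subsection{Correlation Maximization}

Part 2 of the next corollary answers Open Question 4.1 of \cite{HP}.

\begin{corollary}\label{cor:cm}
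Let $\alpha\ge0$ and $\beta,\delta\in(0,1/2)$.
\begin{enumerate}
\item For $S,B\subseteq[-1,1]^X$, we have $\scm(S,B,\alpha+\beta,\delta)\le\tO((\pfat_\alpha(S,B)+\ln(1/\delta))/\beta^2)$.
\item Let $S,B$ be partial classes, $\eta_1,\eta_2>0$ and $\theta\in\mathbb R$. Suppose there are arbitrarily large sets that $S$ shatters with margin $\eta_1$ around $r\equiv0$ and $B$ shatters with margin $\eta_2$ around $r\equiv\theta$. Then $\scm(S,B,\eps,\delta)=\infty$ for every $\eps<\eta_1\eta_2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $Y=\{-1,1\}$, $A=[-1,1]$ and $\ell(a,y)=(1-ay)/2$, and identify $p\in\Delta(Y)$ with its mean. Then $2\phi_j(a)=\inf p(a'-a)$ over $p\in P_j$ and $a'\in A_j$. Errors in correlation are twice the excess loss.

\emph{Part 1.} Real labels can be randomly rounded to $\pm1$ without changing their means, and each $\pi_U$ above can be replaced by the distribution on $\pm1$ with the same mean. So it suffices to show $\rdim_{\alpha/2}\le\pfat_\alpha$.

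For a dilemma, put $2e_1=(\max_j\inf P_j-\min_j\sup P_j)_+$, and define $e_2$ likewise from the $A_j$. Some interval of length $2e_1$ contains a point $p_j$ of the closed convex hull of each $P_j$. Choose points $a_j$ similarly. For $a=\sum_j\nu_ja_j$, bilinearity and the Cauchy--Schwarz inequality give
\[
2\sum_j\nu_j\phi_j(a)\le\sum_j\nu_jp_j(a_j-a)\le e_1e_2 .
\]
Hence a value above $\alpha/2$ forces $e_1e_2>\alpha$. Selecting extreme indices shatters the set with any margins smaller than $e_1$ and $e_2$.

\emph{Part 2.} Fix $\gamma>0$ with $\eta_1\eta_2-2\gamma>\eps$. Restrict to a shattered set of size $D$ and to the hypotheses that shatter it. This only makes the task easier. Partition each of $[-1,-\eta_1)$ and $(\eta_1,1]$ into finitely many cells of length at most $\gamma$. Use these cells as states for $S$ alone, and let the conflicts be the pairs of opposite sign.

A guide now allows at most one sign at each point. Under the uniform distribution, it therefore covers at most an $e^{-D/8}$ fraction of the sign patterns to accuracy $1/4$. By Theorem~\ref{thm:cover}, the size of the largest cube tends to infinity with $D$.

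At a point of such a cube, let $P_+,P_-$ be its two cells and pick $u_\pm\in P_\pm$. Put $A_+=(\theta+\eta_2,1]$ and $A_-=[-1,\theta-\eta_2)$. Choose weights with $\nu_+u_+=-\nu_-u_-=:\kappa$, so that $\kappa=u_+|u_-|/(u_++|u_-|)>\eta_1/2$. We have $2\phi_\pm(a)\ge u_\pm(\theta\pm\eta_2-a)-2\gamma$. Twice the value of this dilemma is thus at least $2\kappa\eta_2-2\gamma>\eta_1\eta_2-2\gamma$. The lower bound of Theorem~\ref{thm:loss} now tends to infinity with $D$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lm:tests}}\label{app:tests}

We follow the three steps of \cite{NR}, using defensive forecasting \cite{VTS} in the second. Write $s(x)=\E[y|x]$, let $\mu(x)$ be the mass of $x$, and put $L=\ln(2n/\delta)$.

\paragraph{Confidence intervals.}
Among the first $n$ points, suppose $x$ occurs $n_x$ times with average label $\bar y_x$. Put $r_x=\min\{2,\sqrt{2L/n_x}\}$, with $r_x=2$ and $\bar y_x=0$ for unseen $x$. Except with probability $\delta$, we have $|\bar y_x-s(x)|\le r_x$ for all $x$. Except with probability $\delta$, every $x$ with $\mu(x)\ge8L/n$ has $n_x\ge n\mu(x)/2$. Condition on both events. Then $\mu(x)r_x^2\le32L/n$ for every $x$, and so
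\begin{equation}\label{eq:var}
\sum_x\mu(x)^2r_x^2\le32L/n .
\end{equation}
Let $\Lambda_x$ be the shortest run of consecutive grid points whose convex hull contains $[\bar y_x-r_x,\bar y_x+r_x]\cap[-1,1]$. Each $q\in\Lambda_x$ has $|q-s(x)|\le2r_x+\gamma$.

\paragraph{A randomized model.}
Let $\lambda_w=\min\{1/4,\sqrt{c_w/n}\}$ and $M_0(w)=e^{-c_w}$. Process the other $n$ points $(x_t,y_t)$ in order. At step $t$, put $F(x,q)=\sum_wM_{t-1}(w)\lambda_ww(x,q)$ and define a distribution $Q_t(x)$ on $\Lambda_x$ as follows. If $F(x,\cdot)$ is positive throughout $\Lambda_x$, use the left endpoint. If it is negative throughout, use the right endpoint. Otherwise mix at most two adjacent points so that $F(x,\cdot)$ has mean zero. With $u_t(x)$ the mean of $Q_t(x)$, in all cases
\[
(u_t(x)-s(x))\,\E_{q\sim Q_t(x)}F(x,q)\le0 .
\]
Set $z_t(w)=(u_t(x_t)-y_t)\,\E_{q\sim Q_t(x_t)}w(x_t,q)\in[-2,2]$ and $M_t(w)=M_{t-1}(w)(1+\lambda_wz_t(w))$.

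Then $\sum_wM_t(w)$ is a nonnegative supermartingale starting at no more than $\delta$. Except with probability $\delta$, all $M_n(w)\le1$. Since $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, this gives
\[
\sum_tz_t(w)\le\min\{2n,\ c_w/\lambda_w+4\lambda_wn\}\le8\sqrt{c_wn}.
\]
By the Azuma--Hoeffding inequality, replacing each $z_t(w)$ by its conditional mean adds at most $3\sqrt{c_wn}$ for every $w$, except with probability $\sum_we^{-c_w}\le\delta$. Replacing $u_t$ by $q$ changes each term by at most $\gamma$. So $Q=\frac1n\sum_tQ_t$ satisfies
\[
\E_x\E_{q\sim Q(x)}[(q-s(x))w(x,q)]\le\gamma+11\sqrt{c_w/n}.
\]

\paragraph{Rounding.}
Draw $f(x)\sim Q(x)$ independently for each $x$. The points with $r_x\le\gamma$ change the last expectation by at most $6\gamma$ in total. Any other point contributes a term bounded by $3\mu(x)r_x$ in absolute value. By \eqref{eq:var} and Hoeffding's inequality, these terms add at most $24\sqrt{c_wL/n}$, except with probability $e^{-c_w}$. A union bound over $w$ finishes the proof. \qed

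\section{A Counterexample for Noiseless Real Labels}

In realizable regression, $H\subseteq[0,1]^X$, the learner sees $y=h(x)$ exactly for some $h\in H$, and it must make $\E|f(x)-h(x)|$ small. A \emph{$\gamma$-pseudo-cube} is a nonempty finite set of vectors in which every vector has, for every coordinate, a neighbor that differs from it by more than $\gamma$ there and equals it elsewhere. The $\gamma$-DS dimension is the largest number of points on which the restriction of $H$ contains a $\gamma$-pseudo-cube. (Requiring all neighbors to be $\gamma$-separated can only lower it.) Attias et al.\ \cite{AHKKV} proved that finiteness for all $\gamma>0$ is necessary for learnability, and conjectured that it is sufficient.

\begin{theorem}\label{thm:ds}
There is a class whose $\gamma$-DS dimension is at most $\max\{1,1/(4\gamma)\}$ for every $\gamma>0$, but for which every learner, with any sample size, has worst-case expected absolute error at least $1/15$.
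\end{theorem}

\begin{proof}
The domain is the disjoint union of blocks $X_n=\{1,\dots,n\}$, $n\ge2$. A hypothesis of \emph{index} $n$ is specified by signs $c\in\{-1,1\}^n$ and integers $(r_{ij})_{i\ne j}$ with
\[
r_{ij}\in\{1,\dots,10n\}\quad\text{and}\quad r_{ji}=r_{ij}+c_ic_j\qquad\text{for all }i<j .
\]
Fix an injection $e_n:\{0,\dots,10n+1\}^{n-1}\to(0,1/(4n))$. The hypothesis takes the value $\frac12+\frac{c_i}4+e_n((r_{ij})_{j\ne i})$ at $i\in X_n$, and the value $1/(4n)$ outside $X_n$. Its value at any point determines $n$. Its value at $i\in X_n$ also determines $c_i$ and all $r_{ij}$.

\emph{The dimension.} Consider a $\gamma$-pseudo-cube on $d\ge2$ points that contains a vector of index $n$. Neighbors share a value and hence an index. So all $d$ points lie in $X_n$, and $d\le n$.

Suppose $1/(4n)\le\gamma$. Then moving to a neighbor in direction $i$ flips $c_i$. Fix two of the points, $i<j$. The pseudo-cube contains vectors of index $n$ with $c_ic_j=-1$; take one with the largest $r_{ij}=r$. Moving in direction $j$ preserves $r_{ij}$ and makes $c_ic_j=1$, so now $r_{ji}=r+1$. Moving next in direction $i$ preserves $r_{ji}$ and makes $c_ic_j=-1$, so now $r_{ij}=r+2$. This contradicts maximality. Hence $d\le n<1/(4\gamma)$.

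\emph{The error.} Given a sample size $m\ge1$, let $n=10m$. Use the uniform distribution on $X_n$, and choose $c$ and $(r_{ij})_{i<j}$ uniformly. A test point $i$ is absent from the sample with probability at least $0.9$. Suppose it is absent, and reveal all the other labels. They depend on $c_i$ only through the numbers $r_{ji}$ with $j>i$. Each of these is an independent uniform variable on $10n$ consecutive integers, shifted by $c_ic_j$. The laws of the revealed labels under $c_i=1$ and $c_i=-1$ are therefore at total variation distance at most $2n/(10n)=1/5$.

So any guess of $c_i$ is wrong with probability at least $2/5$. Guess $c_i$ by comparing the learner's prediction with $9/16$. A wrong guess means an absolute error of at least $3/16$. The expected error is at least $0.9\cdot\frac25\cdot\frac3{16}>\frac1{15}$.
\end{proof}

\end{document}
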